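# Staggered Task Embedding: What Error-Controlled Coordinate Updates Can Reach on Local Energies

Claude

*Autonomous unpublished manuscript*

## Abstract

Task embedded coordinate update (TECU) lets an arbitrary module, such as a network, solve each proximal sub-problem, provided that the residual is at most $C$ times the previous step. Existing theory concerns convergence to some critical point. We ask which critical points a module can select.

For energies with local interactions on a grid of $n$ pixels, we prove that the error test binds only on average. Suppose that a pixelwise bounded path with boundedly many steps joins two critical points, and passes the test *in the sum over its steps* with a margin proportional to $n$. Replayed with spatially varying delays, it passes the test at *every* iteration after a bounded initial allowance. It reaches its target on all but $O(1)$ pixels in $O(\log n)$ iterations. Among bounded-degree graph families, this principle holds exactly for the hyperfinite ones.

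For smooth energies, with the blocks tested jointly and a large proximal parameter $\eta$, a transition costs $\sqrt{1-(C/\eta)^2}$ times its Agmon length. For sums of identical uncoupled terms with finitely many critical points, this gives an explicit sharp threshold on $C/\eta$. Above it, a module takes nearly all pixels from a random start to the global minimizer with high probability. Below it, there are open sets of starts from which every module fails.

## Introduction

Many models in imaging and learning have the form

$$\min_{z=(x,y)}\ \Psi(z)=f(x)+g(y)+H(x,y),\tag{1}$$

and are solved by updating $x$ and $y$ in turn. Wang, Liu, Ma and Song (2019) proposed to hand these updates to task-specific modules. Their method, TECU, accepts the output of a module when its residual is small compared with the preceding step of the same block.

They had two aims. The error test should preserve convergence to a critical point, and the module should make the desired solution likely. Their analysis addresses the first aim, while the second is supported by experiments.

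The two aims appear to conflict. The test forces a Lyapunov function to decrease, and the tolerance shrinks with the steps. Near a spurious local minimizer, one expects it to reject the uphill moves that a useful module has to make.

We show that on large images this expectation fails, and we determine by how much. The squared norms in the test are sums over pixels, so pixels that descend can pay for pixels that climb. If a transition is profitable overall, a bounded number of pixels can start a chain reaction that carries the whole image through it. The main contributions are as follows.

1. For local energies on hyperfinite graphs, a bounded path between critical points that passes the test in total, with a margin proportional to $n$, can be rescheduled to pass it at every iteration after the first two (Theorem 2). This holds for all parameters, including the range $2C<\eta$ of TECU, and for non-convex, non-smooth pixelwise $f$ and $g$. It fails on every bounded-degree family that is not hyperfinite (Theorem 3).

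2. Take convex pixelwise constraints and blocks whose coupling is of order $n$. With $C/\eta$ close to one and $\eta$ large, a module can move from any bounded critical point to any bounded critical point that is lower by order $n$, up to $O(1)$ pixels (Theorem 5). These parameters keep the convergence guarantee (Proposition 4).

3. For smooth energies, the joint test and large $\eta$, we give a necessary condition and a sufficient condition with the same constant (Theorem 6). For identical uncoupled pixels they yield a closed-form threshold for success from random starts, with no initial allowance (Theorem 7).

These results describe what the error control permits. The path to be rescheduled must be supplied, for instance by running a network without the safeguard. We do not claim an efficient method for finding global minimizers.

### Related Work

Convergence of proximal alternating and inexact descent methods under the Kurdyka–Łojasiewicz (KŁ) property is due to Attouch et al. (2010), Attouch, Bolte and Svaiter (2013), and Bolte, Sabach and Teboulle (2014). Wang et al. (2019), Liu et al. (2020) and Heaton et al. (2023) safeguard learned modules. Barré, Taylor and Bach (2020) and Vernimmen and Glineur (2025) study the worst-case effect of relative errors on convex problems. These works ask whether, and how fast, the iterates converge.

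The closest results on the location of the limit are capture theorems, which confine a descent method started near a minimizer (Attouch, Bolte and Svaiter 2013). Josz and Ouyang (2025) study which minimizers gradient descent reaches when the *initial point* may be chosen. Here the initial point is given and only the admissible errors are chosen. We know of no earlier rescheduling theorem or threshold for this question.

Several ingredients are borrowed.

- Convexification through many small components goes back to Shapley and Folkman (see Aubin and Ekeland 1976).
- Keeping copies of a system at different stages of a transformation resembles catalysis in quantum information (Duan et al. 2005).
- We balance tiles with the Steinitz lemma (Grinberg and Sevastyanov 1980), a standard tool in scheduling.
- Hyperfinite graph families were introduced by Elek (2007). The greedy peeling we use is standard (Hassidim et al. 2009).
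- The weighted length in Theorem 6 is the metric of Agmon (1982). Its relation to a quadratic action is classical (Freidlin and Wentzell 2012).

### Preliminaries

The *pixels* are the $n$ vertices of a graph with degrees at most $D$. Pixel $v$ carries a vector $z_v=(x_v,y_v)$. We call $\Psi$ a *local energy* if it is bounded below and:

1. $f(x)=\sum_vf_v(x_v)$ and $g(y)=\sum_vg_v(y_v)$, with proper lower semi-continuous terms;
2. $H$ is $C^1$, and $\nabla H$ is $L$-Lipschitz on the convex hull of $\operatorname{dom}\Psi$;
3. $\nabla_vH(z)$ depends only on the entries of $z$ at $v$ and its neighbors.

Norms are Euclidean and $\partial$ is the limiting subdifferential. The set $\partial\Psi(z)$ is the product of the sets
$$\partial_v\Psi(z)=\partial f_v(x_v)\times\partial g_v(y_v)+\nabla_vH(z).$$
A point $z$ is *critical* if $0\in\partial\Psi(z)$.

Given a partition of the pixels into *tiles*, a *boundary pixel* is one with a neighbor in another tile. A family of graphs is *hyperfinite* if for every $\theta>0$ there is $m(\theta)$ such that each member has a partition with tiles of size at most $m(\theta)$ and at most $\theta n$ boundary pixels. Rectangular $d$-dimensional grids with a fixed interaction range are hyperfinite: cutting them into cubes gives $m(\theta)=O(\theta^{-d})$.

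Unless stated otherwise, the graph belongs to a fixed hyperfinite family. Constants may depend on this family, on $L$, and on the numerical parameters of a statement. They never depend on $n$.

## Staggered Task Embedding

### Error Control and Slack

Fix a proximal parameter $\eta>0$ and a tolerance $C>0$, the same for both blocks. For a sequence $z^t$ in $\operatorname{dom}\Psi$, put $\Delta^t=z^t-z^{t-1}$ and define the residuals

$$
\begin{aligned}
e_x^t&=\operatorname{dist}\big(0,\ \partial f(x^t)+\nabla_xH(x^t,y^{t-1})+\eta\Delta_x^t\big),\\
e_y^t&=\operatorname{dist}\big(0,\ \partial g(y^t)+\nabla_yH(x^t,y^t)+\eta\Delta_y^t\big).
\end{aligned}
$$

Let $e^t=\sqrt{(e_x^t)^2+(e_y^t)^2}$. TECU leaves its initial tolerances unspecified, and we set the first two equal to a constant $K$.

**Criterion 1.** A *run with allowance $K$* is a sequence with $e^1,e^2\le K$ and

$$e_x^t\le C\|\Delta_x^{t-1}\|,\qquad e_y^t\le C\|\Delta_y^{t-1}\|\qquad(t\ge3).\tag{2}$$

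We also consider the *joint test*, in which (2) is replaced by

$$e^t\le C\|\Delta^{t-1}\|\qquad(t\ge3).\tag{3}$$

Test (2) implies (3), and the two coincide when there is a single block. Since modules are arbitrary, we identify their possible behaviors with runs. An *exact step* minimizes both proximal sub-problems. It has zero residual and does not increase $\Psi$, so it can continue any run.

We say that $b$ is *$K$-reachable* from $a$ if some run from $a$, with allowance $K$ and at most $K\log n$ iterations, ends at a point that equals $b$ outside at most $K$ pixels.

A *path* is any sequence $u^0=a,\dots,u^T=b$ in $\operatorname{dom}\Psi$. It need not pass any test. It is *$B$-bounded* if $\|u_v^k\|\le B$ and $\operatorname{dist}(0,\partial_v\Psi(u^k))\le B$ for all $v$ and $k$. Its *slack* in the first block is

$$S_x=\sum_{k=1}^T\Big(C^2\|\Delta_x^k\|^2-(e_x^k)^2\Big),$$

and $S_y$ is defined in the same way. We extend paths by $u^k=a$ for $k<0$ and $u^k=b$ for $k>T$.

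### The Staggering Strategy

The construction uses only one feature of the tests. A *local test* is a function $s=\sum_vs_v$ of three consecutive iterates, where $s_v$ depends only on their entries at $v$ and its neighbors. The test is passed when $s\ge0$. After squaring, (2) consists of two local tests and (3) of one.

Given a path, finitely many local tests and numbers $0<\varepsilon\le1\le M$, set

$$
\lambda=\frac{\varepsilon}{8M(T+1)^2},\qquad
\theta=\frac{\varepsilon\lambda}{48M(D+1)},\qquad
p(t)=\frac1{1+\exp(-\lambda t)},\qquad q=p(1-p).
$$

> **Algorithm 1: Staggered replay**
>
> 1. Partition the pixels into $N$ tiles of size at most $m(\theta)$, with at most $\theta n$ boundary pixels.
> 2. Give each tile $Q$ a *profile vector*. It lists the number of boundary pixels of $Q$ and, for each test and each $1\le k\le T+1$, the number $\sum_{v\in Q}s_v(u^{k-2},u^{k-1},u^k)$.
> 3. Order the tiles $Q_1,\dots,Q_N$ by applying the Steinitz lemma to the centered profiles.
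> 4. Give $Q_j$ the integer delay $\tau_j$ defined by $p(\tau_j)<(j-\tfrac12)/N\le p(\tau_j+1)$.
> 5. Output $\tilde z_v^t=u_v^{t-\tau_j}$ for $v\in Q_j$ and $t\in\mathbb Z$.

At each time, nearly equal and representative portions of the image are at each stage of the path. The sum over pixels therefore imitates the sum over steps.

**Proposition 1.** Suppose that each of the tests satisfies:

1. $|s_v|\le M$ whenever, at every pixel $w$, all three arguments take values in $\{u_w^0,\dots,u_w^T\}$;
2. $s_v(a,a,a)=s_v(b,b,b)=0$ for all $v$;
3. $\sum_{k=1}^{T+1}s(u^{k-2},u^{k-1},u^k)\ge\varepsilon n$.

Then there is a constant $K_0$ such that, for each test and every $t\in\mathbb Z$,

$$s(\tilde z^{t-2},\tilde z^{t-1},\tilde z^t)\ge\tfrac12\varepsilon\lambda\,nq(t)-K_0.$$

The proposition is not specific to TECU. When $\Psi$ is a sum of terms that each involve one pixel and its neighbors, the sufficient-decrease and relative-error conditions of Attouch, Bolte and Svaiter (2013) are also local tests.

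## Theoretical Analyses

All proofs are in the supplementary material. We begin with the main result.

**Theorem 2.** Let $a$ and $b$ be critical points of a local energy, joined by a $B$-bounded path with at most $T$ steps, and let $\varepsilon>0$. If

$$S_x\ge\varepsilon n\quad\text{and}\quad S_y\ge\varepsilon n,$$

then $b$ is $K$-reachable from $a$, with $K$ independent of $n$. Under the joint test, $S_x+S_y\ge\varepsilon n$ suffices.

Conversely, suppose that a run of any length, with allowance $K$ and satisfying (2), goes from $a$ to $z$. Appending $b$ to it gives a path with

$$S_x,\ S_y\ge-2K^2-(\eta+L)^2\|z-b\|^2.$$

The order of gains and losses along the path plays no role. In particular, the path may begin with residuals of order $\sqrt n$, although the allowance is bounded. The assumption on the graphs is exactly what is needed.

**Theorem 3.** Let a bounded-degree family of graphs not be hyperfinite. Then there are $L,\eta,C,B,T,\varepsilon$ with the following property. For every $K$, some graph of the family carries a local energy with critical points $a,b$ and a path as in Theorem 2, such that every run from $a$ with allowance $K$ satisfying (2) differs from $b$ on more than $K$ pixels at all times.

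To apply Theorem 2 we need paths with positive slack, and larger tolerances help. We first record a range in which all runs converge. The descent estimate of Wang et al. treats the residual identity as global optimality for a perturbed sub-problem, which needs some convexity. We make such an assumption explicit.

**Proposition 4.** Let $f$ and $g$ be convex and let $C<\eta-L/2$. Along every run satisfying (3), the quantity $\Phi^t=\Psi(z^t)+\frac C2\|\Delta^t\|^2$ obeys

$$\Phi^{t-1}-\Phi^t\ge(\eta-L/2-C)\|\Delta^t\|^2\qquad(t\ge3).$$

If $\Psi$ is also coercive and semialgebraic, every infinite such run has finite length and converges to a critical point.

From now on we write

$$C=\beta\eta,\qquad0<\beta<1,\qquad c=\sqrt{1-\beta^2}.$$

For fixed $\beta$, the parameter condition of Proposition 4 holds when $\eta$ is large. The next theorem shows that, for $\beta$ near one, barriers between critical points no longer obstruct a module.

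**Theorem 5.** Let all $f_v$ and $g_v$ be indicators of closed convex sets. Let $a,b$ be critical points and let $w=(x,y)$, $w'=(x',y')$ be feasible points, all with pixel norms at most $B$. Assume that $\|\nabla_vH(a)\|\le B$ for all $v$, and that for some $\varepsilon>0$,

$$\Psi(a)-\Psi(b)\ge\varepsilon n,\qquad
|H(x',y')-H(x',y)-H(x,y')+H(x,y)|\ge\varepsilon n.\tag{4}$$

Then there is $\beta_0<1$ such that, for every $\beta\in(\beta_0,1)$ and all $\eta\ge\eta_0(\beta)$, the point $b$ is $K$-reachable from $a$ under test (2). Continuing with exact steps keeps the objective at most $\Psi(b)+K$. The constants $\beta_0$, $\eta_0$ and $K$ are independent of $n$.

In particular, $b$ may be a global minimizer. The second condition in (4) says that the blocks are coupled, which lets one block pass its gains to the other.

We next determine how much tolerance a transition needs. For smooth $\Psi$, the *Agmon length* of a curve is

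$$\ell(\gamma)=\int\|\nabla\Psi(\gamma)\|\,\|\dot\gamma\|.$$

**Theorem 6.** Let $f=g=0$ and use the joint test.

(a) Let $c^2>8L/\eta$. On any graph, the polygon $\gamma$ traced by a run $z^0,\dots,z^t$ with allowance $K$ satisfies

$$\sqrt{c^2-8L/\eta}\ \ \ell(\gamma)\le\Psi(z^0)-\Psi(z^t)+K^2/\eta.$$

(b) Let $\gamma$ be a Lipschitz curve on $[0,1]$ from a critical point $a$ to a critical point $b$, with $\|\gamma_v\|,\|\dot\gamma_v\|\le B$ for all $v$. Suppose that for some $\varepsilon>0$,

$$c\,\ell(\gamma)\le\Psi(a)-\Psi(b)-\varepsilon n.$$

Then $b$ is $K$-reachable from $a$ for all $\eta\ge\eta_0$, with $\eta_0$ and $K$ independent of $n$.

For uncoupled pixels, the optimization over curves reduces to a single pixel. Let $\Psi(z)=\sum_v\psi(z_v)$. Assume that $\psi$ is coercive, has an $L$-Lipschitz gradient, and has finitely many critical points, consisting of a unique global minimizer $b$ and at least one other. Let $d(u,u')$ be the infimum of the Agmon lengths, for $\psi$, of Lipschitz curves from $u$ to $u'$. Since $d(u,u')\ge|\psi(u)-\psi(u')|$, we may define $\beta_*\in[0,1)$ by

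$$\sqrt{1-\beta_*^2}=\min_{a\ne b,\ \nabla\psi(a)=0}\ \frac{\psi(a)-\psi(b)}{d(a,b)}.\tag{5}$$

**Theorem 7.** In this model, use the joint test with allowance zero. For each $\beta\ne\beta_*$ there is $\eta_0$ such that the following holds for all $\eta\ge\eta_0$.

(a) Let $\beta>\beta_*$ and $\delta>0$. Draw the initial pixels independently from any compactly supported law that is not concentrated on critical points. Then a randomized module produces a run in which at least $(1-\delta)n$ pixels converge to $b$, except with probability exponentially small in $n$.

(b) Let $\beta<\beta_*$. There are a ball $U$ and $\delta>0$ such that, for every $n$, every run started in $U^n$ has at all times at least $\delta n$ pixels at distance at least $\delta$ from $b$.

## Staggering for Realistic Tasks

### Low-light Image Enhancement

The Retinex model of Wang et al. has box constraints $0\le I\le O$ and $0\le R\le1$, and smooth part

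$$H(I,R)=\tfrac\alpha2\|\nabla I\|^2+\tfrac12\|O-I\odot R\|^2.$$

For $O\in[0,1]^n$ it is a local energy on the grid, and all feasible paths are uniformly bounded. Theorem 2 therefore applies to any proposed path between critical points, and its hypothesis is checked by adding up residuals along that path.

The mixed difference in (4) between $(0,0)$ and $(O,\mathbf 1)$ equals $-\frac12\|O\|^2$. The coupling condition of Theorem 5 thus holds whenever $\|O\|^2\ge2\varepsilon n$.

Their other example, dictionary learning, is not covered, because every sample interacts with the dictionary.

### Two-Well Pixel Energies

Let $\psi$ be a function of one variable as in Theorem 7, with three critical points: a local maximum, and two minima at depths $h_1<h_2$ below it. There is one block, so the joint test is Criterion 1 itself.

In one dimension, $d$ is the total variation of $\psi$ between the two points. The minimum in (5) is therefore $(h_2-h_1)/(h_2+h_1)$, and

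$$\beta_*=\frac{2\sqrt{h_1h_2}}{h_1+h_2}.$$

The threshold is the ratio of the geometric to the arithmetic mean of the two depths. It lies inside the range $2C<\eta$ of TECU exactly when $h_2/h_1>7+4\sqrt3$. In that case, with $\beta_*<\beta<1/2$ and $\eta$ large, a module can move nearly all pixels into the deep well even if every pixel starts at a random point near the bottom of the shallow one.

## Conclusion

On large local energies, the error control of TECU acts as a budget for a whole transition, because different parts of the image can be kept at different stages. Convergence guarantees are therefore compatible with crossing barriers of order $n$. Hyperfiniteness is the exact condition on the graphs for this principle. In the smooth, jointly tested case with large $\eta$, the Agmon length sets the price. A closed form for the threshold under two separate block tests remains open.

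---

# Supplementary Material

The proofs appear in the following order:

1. Proposition 1 and Theorem 2.
2. Proposition 4.
3. A sampling lemma, and Theorems 5 and 6.
4. Theorem 7.
5. Theorem 3.

## Detailed Proofs of Rescheduling

We use the Steinitz lemma in the form of Grinberg and Sevastyanov (1980): *in a normed space of dimension $d_0$, vectors of norm at most one with sum zero can be ordered so that every partial sum has norm at most $d_0$.*

### Proof of Proposition 1

*(Balanced tiles.)* Let $m=m(\theta)$, and let $d_0$ be the dimension of the profiles. It depends only on $T$ and the number of tests. Profiles have sup norm at most $Mm$, so centered profiles have sup norm at most $2Mm$. In the Steinitz order, any consecutive centered profiles have a sum of sup norm at most $4Mmd_0$.

For an interval $J\subset[0,1]$, the indices with $(j-\frac12)/N\in J$ are consecutive, and their number is within one of $N|J|$. With $\Lambda=5Mmd_0$, it follows that

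$$\Big\|\sum_{(j-1/2)/N\in J}\operatorname{profile}(Q_j)-|J|\sum_{j=1}^N\operatorname{profile}(Q_j)\Big\|_\infty\le\Lambda.\tag{6}$$

We also use the following elementary facts:

- $p'=\lambda q$;
- $\log q$ and $\log(1-p)$ are $\lambda$-Lipschitz;
- $\min(p,1-p)\le2q$;
- $\lambda(T+1)\le1$.

*(Main term.)* Fix a test and put

$$\sigma_j^k=\sum_{v\in Q_j}s_v(u^{k-2},u^{k-1},u^k),\qquad\sigma^k=\sum_j\sigma_j^k.$$

These numbers vanish unless $1\le k\le T+1$, and $|\sigma^k|\le Mn$. For such $k$, the facts above give

$$|p(t-k+1)-p(t-k)-\lambda q(t)|\le2\lambda(T+1)\cdot\lambda q(t).$$

Apply (6) to the tiles with $\tau_j=t-k$, and sum over $k$:

$$
\begin{aligned}
\sum_j\sigma_j^{t-\tau_j}
&\ge\sum_{k=1}^{T+1}\big(p(t-k+1)-p(t-k)\big)\sigma^k-(T+1)\Lambda\\
&\ge\lambda q(t)\big(\varepsilon n-2\lambda(T+1)^2Mn\big)-(T+1)\Lambda\\
&=\tfrac34\varepsilon\lambda nq(t)-(T+1)\Lambda.
\end{aligned}\tag{7}
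$$

*(Interfaces.)* At time $t$, call $Q_j$ *started* if $\tau_j\le t-1$, and *unfinished* if $\tau_j\ge t-T-1$. Compare $s_v(\tilde z^{t-2},\tilde z^{t-1},\tilde z^t)$ with the contribution of $v$ to the left side of (7).

They agree if $v$ is not a boundary pixel. They are both zero if neither $v$ nor any neighbor lies in a started tile. They are also both zero if neither $v$ nor any neighbor lies in an unfinished tile. Every remaining pixel is equal or adjacent to a boundary pixel of a started tile, and also to a boundary pixel of an unfinished tile.

By (6), the started tiles contain at most $\theta np(t)+\Lambda$ boundary pixels. The unfinished tiles contain at most

$$\theta n\big(1-p(t-T-1)\big)+\Lambda\le3\theta n\big(1-p(t)\big)+\Lambda.$$

Taking the smaller bound, at most $(D+1)(6\theta nq(t)+\Lambda)$ pixels remain. Each changes the sum by at most $2M$. By the choice of $\theta$, the total change is at most

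$$\tfrac14\varepsilon\lambda nq(t)+2M(D+1)\Lambda.$$

Subtracting this from (7) proves the claim, with $K_0=(T+1+2M(D+1))\Lambda$. ∎

### Proof of Theorem 2

*(Hypotheses of Proposition 1.)* We may assume $\varepsilon\le1$, and pad the path with copies of $b$ so that it has $T$ steps. Use the tests $C^2\|\Delta_x^{t-1}\|^2-(e_x^t)^2$ and $C^2\|\Delta_y^{t-1}\|^2-(e_y^t)^2$, or their sum for the joint test. They are local because the subdifferentials are products over pixels.

Suppose that all entries come from the path, and that the newest entry at $v$ is $u_v^k$. By locality, the partial gradient in either residual at $v$ differs from its value at $u^k$ by at most $3BL\sqrt{D+1}$. Each residual at $v$ is therefore at most

$$B+3BL\sqrt{D+1}+2\eta B.\tag{8}$$

This gives condition 1 for a constant $M$. Condition 2 holds because $a$ and $b$ are critical. The residual at step $T+1$ vanishes, so the sums in condition 3 are $S_x$ and $S_y$, or $S_x+S_y$.

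*(The run.)* Let $K_1=\max\{1,2K_0/(\varepsilon\lambda)\}$. If $n<4K_1$, the run with no steps suffices once $K\ge4K_1$.

Otherwise let $t_*\ge0$ be the largest integer with $nq(t_*)\ge K_1$. Since $q(t)\le\exp(-\lambda|t|)$, we have $t_*\le\lambda^{-1}\log n$. Define

$$z^0=a,\qquad z^t=\tilde z^{\,t-t_*-3}\quad(1\le t\le2t_*+3).$$

The function $q$ is even and decreases on $[0,\infty)$. Proposition 1 therefore shows that the tests are passed for every $t\ge3$.

For $t\le-t_*-1$, the number of started tiles is at most $Np(t)+1\le2K_1+1$. Hence $z^1$ and $z^2$ differ from $a$ on a bounded number of pixels. Their residuals vanish away from these pixels and their neighbors, so (8) bounds $e^1$ and $e^2$ by a constant.

The last iterate is $\tilde z^{t_*}$. The number of tiles on which it differs from $b$ is at most

$$N\big(1-p(t_*-T+1)\big)+1\le6nq(t_*+1)+1\le6K_1+1.$$

Tiles have bounded size, so $b$ is $K$-reachable for a constant $K$.

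*(Converse.)* Square (2) and sum over the run. In each block, the slack of the run is at least $-2K^2$. Since $b$ is critical, the appended step has residual at most $(\eta+L)\|z-b\|$ in each block. ∎

## Detailed Proof of Convergence

### Proof of Proposition 4

Use the subgradients that attain the residuals. Convexity of $f$ and $g$ and the Lipschitz bound on $\nabla H$, applied to the two half-steps, give for every $t\ge1$

$$\Psi(z^{t-1})-\Psi(z^t)\ge(\eta-L/2)\|\Delta^t\|^2-e^t\|\Delta^t\|.\tag{9}$$

For $t\ge3$ we have $e^t\|\Delta^t\|\le\frac C2(\|\Delta^{t-1}\|^2+\|\Delta^t\|^2)$. This proves the descent inequality.

The rest is the standard KŁ argument, in the lagged form used by Wang et al. The run is bounded and $\Delta^t\to0$. There are $\xi^t\in\partial\Psi(z^t)$ with

$$\|\xi^t\|\le C\|\Delta^{t-1}\|+(\eta+L)\|\Delta^t\|.$$

For a cluster point $z^*$,

$$\Psi(z^*)\ge\Psi(z^t)+\langle\xi^t,z^*-z^t\rangle-\tfrac L2\|z^*-z^t\|^2.$$

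Together with lower semi-continuity, this shows that $\Psi(z^*)=\Phi^\infty:=\lim\Phi^t$ and that $z^*$ is critical.

If $\Phi^t=\Phi^\infty$ for some $t\ge2$, all later steps vanish. Otherwise consider the semialgebraic function $\Phi(z,w)=\Psi(z)+\frac C2\|z-w\|^2$. It is constant on the compact cluster set of $(z^t,z^{t-1})$. The uniformized KŁ property (Bolte, Sabach and Teboulle 2014, Lemma 6) gives a concave increasing $\varphi\ge0$ such that, for large $t$,

$$\varphi'(\Phi^t-\Phi^\infty)\operatorname{dist}\big(0,\partial\Phi(z^t,z^{t-1})\big)\ge1.$$

Put $\varphi_t=\varphi(\Phi^t-\Phi^\infty)$. Concavity, descent and the bound on $\xi^t$ give a constant $\mu$ with

$$\|\Delta^{t+1}\|^2\le\mu(\varphi_t-\varphi_{t+1})\big(\|\Delta^t\|+\|\Delta^{t-1}\|\big).$$

Hence $4\|\Delta^{t+1}\|\le\|\Delta^t\|+\|\Delta^{t-1}\|+4\mu(\varphi_t-\varphi_{t+1})$. Summing proves finite length. ∎

## Detailed Proofs of Reachability

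For a step from $z=(x,y)$ to $z'=(x',y')$, write $\Delta=z'-z$ and

$$G=\big(\nabla_xH(x',y),\ \nabla_yH(x',y')\big).$$

Both evaluation points lie within $\|\Delta\|$ of every point $w$ of the segment $[z,z']$. Thus

$$\|G-\nabla H(w)\|\le2L\|\Delta\|\qquad(w\in[z,z']).\tag{10}$$

We also use the identity

$$\frac1\eta\Big(\|G+\eta\Delta\|^2-C^2\|\Delta\|^2\Big)=\frac{\|G\|^2}\eta+c^2\eta\|\Delta\|^2+2\langle G,\Delta\rangle,\tag{11}$$

which holds for each block separately as well.

For a curve $\gamma$, define the *work* $W_x=-\int\langle\nabla_xH(\gamma),\dot\gamma_x\rangle$, and similarly $W_y$. These do not depend on the parametrization, and $W_x+W_y$ is the decrease of $H$ along $\gamma$.

**Lemma 8.** Let $f$ and $g$ be indicators of convex sets. Let $\gamma:[0,\tau]\to\operatorname{dom}\Psi$ be Lipschitz, with

$$\tau\le A,\qquad\|\dot\gamma\|\le A\sqrt n,\qquad\|\gamma_v\|\le A,\qquad\|\nabla_vH(\gamma)\|\le A\quad\text{for all }v.$$

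For $\eta\ge1$, the samples $u^k=\gamma(\min\{k/\eta,\tau\})$, $0\le k\le\lceil\tau\eta\rceil$, form an $A$-bounded path with

$$\frac{S_x}\eta\ge2W_x-\int_0^\tau\Big(c^2\|\dot\gamma_x\|^2+\|\nabla_xH(\gamma)\|^2\Big)dt-\frac{A'n}\eta.$$

The same holds for $y$. The constant $A'$ depends only on $A$ and $L$.

*Proof.* Zero belongs to every normal cone. This gives boundedness and $e_x^k\le\|G_x^k+\eta\Delta_x^k\|$.

On the $k$-th time interval, (10) and the speed bound give $\|G^k-\nabla H(\gamma(t))\|\le3LA\sqrt n/\eta$. Consequently,

$$\sum_k\langle G_x^k,\Delta_x^k\rangle=-W_x+O(n/\eta),\qquad
\frac1\eta\sum_k\|G_x^k\|^2=\int_0^\tau\|\nabla_xH(\gamma)\|^2dt+O(n/\eta).$$

Cauchy–Schwarz gives $\eta\sum_k\|\Delta_x^k\|^2\le\int_0^\tau\|\dot\gamma_x\|^2dt$. Summing (11) in the block $x$ finishes the proof. ∎

### Proof of Theorem 5

*(Sharing the work.)* For $s\in[0,1]$ let $x_s=x+s(x'-x)$, and consider the feasible loop

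$$(x,y)\to(x_s,y)\to(x_s,y')\to(x,y')\to(x,y).$$

Its works are $W_x=J(s)$ and $W_y=-J(s)$, where

$$J(s)=H(x_s,y')-H(x_s,y)-H(x,y')+H(x,y).$$

The function $J$ is continuous, with $J(0)=0$ and $|J(1)|\ge\varepsilon n$. By choosing $s$ and the orientation, one loop can transfer any amount of work in $[-\varepsilon n,\varepsilon n]$ between the blocks.

Start with the polygon $a\to w\to b$. On this polygon and on the loops, all pixel norms are bounded. By locality, so are all $\|\nabla_vH\|$. Both works of the polygon are therefore $O(n)$. Inserting a bounded number of loops at $w$ gives a feasible polygon of length $O(\sqrt n)$ with

$$W_x=W_y=\tfrac12\big(\Psi(a)-\Psi(b)\big)\ge\varepsilon n/2.$$

*(Positive slack.)* Traverse this polygon at constant speed in total time $c$. Then

$$\int\big(c^2\|\dot\gamma\|^2+\|\nabla H(\gamma)\|^2\big)dt\le A_0cn,$$

where $A_0$ is independent of $c$ and $n$. Choose $\beta_0$ so that $A_0c\le\varepsilon/4$ for $\beta>\beta_0$. For such $\beta$ and all large $\eta$, Lemma 8 gives a bounded path with $S_x,S_y\ge\eta\varepsilon n/2$. Theorem 2 applies.

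The last iterate differs from $b$ by a bounded amount on a bounded number of pixels, so its objective is at most $\Psi(b)+O(1)$. Exact steps do not increase it. Enlarge $K$ accordingly. ∎

### Proof of Theorem 6

(a) Put $c'=\sqrt{c^2-8L/\eta}\le1$. For a single step, (10) gives

$$\langle G,\Delta\rangle\ge\Psi(z')-\Psi(z)-2L\|\Delta\|^2,\qquad
\|G\|\|\Delta\|\ge\ell([z,z'])-2L\|\Delta\|^2.$$

We have $c^2\eta=c'^2\eta+8L$ and $\|G\|^2/\eta+c'^2\eta\|\Delta\|^2\ge2c'\|G\|\|\Delta\|$. The right side of (11) is therefore at least

$$2c'\ell([z,z'])+2\big(\Psi(z')-\Psi(z)\big).$$

Since $f=g=0$, the residual equals $\|G+\eta\Delta\|$. By (3), the left sides of (11) sum to at most $2K^2/\eta$ over the run. This proves (a).

(b) Since $\nabla H(a)=0$, locality bounds every $\|\nabla_vH(\gamma)\|$ by a constant. For $\zeta\in(0,1)$ put

$$\alpha(s)=\|\dot\gamma(s)\|+\zeta\sqrt n,\qquad\varrho(s)=\|\nabla H(\gamma(s))\|+\zeta\sqrt n,$$

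and change time by $dt=(c\alpha/\varrho)\,ds$. The new duration is $O(1/\zeta)$, and the new speed is at most $\varrho/c=O(\sqrt n)$. Moreover,

$$\int\Big(c^2\Big\|\frac{d\gamma}{dt}\Big\|^2+\|\nabla H(\gamma)\|^2\Big)dt\le2c\int_0^1\alpha\varrho\,ds\le2c\,\ell(\gamma)+O(\zeta n).$$

Adding the two inequalities of Lemma 8 gives

$$(S_x+S_y)/\eta\ge2\varepsilon n-O(\zeta n)-A'n/\eta.$$

Choose $\zeta$ small and then $\eta_0\ge1$ large. Then $S_x+S_y\ge\varepsilon n$ for $\eta\ge\eta_0$, and Theorem 2 applies. ∎

## Detailed Proof of the Threshold

### Proof of Theorem 7(a)

We construct a random trajectory of one pixel whose expected contribution to the test is positive at every time up to a fixed horizon. We then take independent copies.

*(Transition paths.)* For each critical point $a\ne b$, (5) gives a curve from $a$ to $b$ with $c\,\ell(\gamma)<\psi(a)-\psi(b)$. For large $\eta$, the construction in Theorem 6(b) with $n=1$ turns it into a path $u_a^0,\dots,u_a^T$ with joint slack $S_a>0$. By padding, $T$ is the same for all $a$. Let $\sigma_a^k$ be the value of the squared joint test at step $k$ of this path, so that $\sum_{k=1}^{T+1}\sigma_a^k=S_a$.

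*(Exact steps.)* Take also $\eta>2L$. The exact step is then unique, depends continuously on the current point, and satisfies $\eta\Delta=-G$. It decreases $\psi$ by at least $\frac\eta2\|\Delta\|^2$. By (10), at both of its endpoints,

$$(\eta-2L)\|\Delta\|\le\|\nabla\psi\|\le(\eta+2L)\|\Delta\|.$$

Thus critical points are fixed, and a trajectory from a non-critical point never takes a zero step.

Let $U^t$ be the exact trajectory from the random initial pixel. It stays in a fixed compact set, its steps tend to zero, and its cluster points are critical. Its cluster set is connected and finite, so it converges. The assumption on the initial law gives

$$\mathbb E\|U^t-U^{t-1}\|^2>0\qquad\text{for every }t\ge1.\tag{12}$$

*(Switching to a transition path.)* Put $\omega=\min_aS_a/(2T+2)$. By continuity of the residual, there is $\rho>0$ with the following property. If a pixel is within $\rho$ of $a$ and then follows $u_a^1,u_a^2,\dots$, its contribution to the test at the $k$-th of these steps is at least $\sigma_a^k-\omega$. Shrink $\rho$ so that the closed balls of this radius around the critical points are disjoint.

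Let $E_a$ be the event that $\|U^t-a\|\le\rho$ for all $t\ge t_0$. Choose $t_0\ge2$ so that the union of these events over all critical points has probability at least $1-\delta/4$.

If $\mathbb P(E_a)=0$ for all $a\ne b$, exact steps and Hoeffding's inequality already give the result. Otherwise the numbers

$$\bar\sigma^k=\sum_{a\ne b}\mathbb P(E_a)(\sigma_a^k-\omega),\qquad1\le k\le T+1,$$

have a positive sum. Choose $\lambda>0$ with

$$\big(\exp(\lambda(T+1))-1\big)\sum_k|\bar\sigma^k|<\sum_k\bar\sigma^k.\tag{13}$$

Draw an independent integer $\tau$ with $\mathbb P(\tau=j)$ proportional to $\exp(-\lambda|j-j_0|)$, where $j_0$ is chosen below. If $\tau\ge t_0$ and $E_a$ occurs for some $a\ne b$, set

$$Z^t=U^t\quad(t\le\tau),\qquad Z^{\tau+k}=u_a^k\quad(k\ge1).$$

In all other cases set $Z^t=U^t$.

*(Positive expectation.)* Let $X_t=C^2\|Z^{t-1}-Z^{t-2}\|^2-(e^t)^2$. These variables are bounded uniformly in $t$ and $j_0$. Outside a transition the residual vanishes, so $X_t\ge0$ there.

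For $t\ge t_0+T+1$, (13) gives

$$\mathbb EX_t\ge\sum_{k=1}^{T+1}\mathbb P(\tau=t-k)\,\bar\sigma^k>0.$$

For each $3\le t\le t_0+T$, as $j_0\to\infty$,

$$\mathbb EX_t\to C^2\,\mathbb E\|U^{t-1}-U^{t-2}\|^2,$$

which is positive by (12). Fix $j_0$ so large that all these expectations are positive and $\mathbb P(\tau<t_0)<\delta/8$. Then choose $t_1$ with $\mathbb P(t_0\le\tau\le t_1-T)\ge1-\delta/4$.

*(Independent copies.)* Let all pixels follow independent copies of $Z$ up to time $t_1$, and take exact steps afterwards. Each pixel then converges to $b$ with probability at least $1-\delta/2$.

Apply Hoeffding's inequality to the number of such pixels, and to the sum of the copies of $X_t$ at each of the finitely many times $3\le t\le t_1$. Except with exponentially small probability, all tests are passed and at least $(1-\delta)n$ pixels converge to $b$. If a test would fail, the module switches to exact steps, so its output is always a run. ∎

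### Proof of Theorem 7(b)

Let $a$ attain the minimum in (5), and fix $c_1$ with $\sqrt{1-\beta_*^2}<c_1<c$. Take $\eta$ so large that $c^2-8L/\eta\ge c_1^2$, and define

$$\chi(u,u')=c_1d(u,u')+\psi(u')-\psi(u).$$

By Cauchy–Schwarz, the Agmon length of a curve for $\Psi$ is at least the sum of the Agmon lengths of its pixels. Theorem 6(a) with $K=0$ therefore gives

$$\sum_v\chi(z_v^0,z_v^t)\le0\qquad\text{for all }t.$$

The function $\chi$ is continuous and $\chi(a,b)>0$. Hence there are $\rho,\kappa>0$ such that $\chi\ge\kappa$ when $\|u-a\|<\rho$ and $\|u'-b\|<\rho$.

Let $U$ be the open ball of radius $\rho$ around $a$, and put $M=\sup_U\psi-\psi(b)$. Then $\chi(u,u')\ge-M$ for every $u\in U$ and every $u'$. If a fraction $r$ of the pixels is at distance at least $\rho$ from $b$, we obtain $(1-r)\kappa-rM\le0$. Thus $r\ge\kappa/(\kappa+M)$. Take $\delta=\min\{\rho,\kappa/(\kappa+M)\}$. ∎

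## Detailed Proof of the Necessity of Hyperfiniteness

### Proof of Theorem 3

*(An expanding subgraph.)* There is $\theta\in(0,1)$ such that, for every $m$, some graph of the family has no partition with tiles of size at most $m$ and at most $\theta n$ boundary pixels.

Take such a graph and start with $U$ equal to all its pixels. As long as some nonempty $S\subset U$ with $|S|\le m$ has at most $\theta|S|/4$ edges to $U\setminus S$, remove $S$ from $U$.

The removals cut at most $\theta n/4$ edges. The removed sets and the singletons of the final $U$ therefore form a partition with at most $\theta n/2+|U|$ boundary pixels. Hence $|U|>\theta n/2$. Also $|U|>m$, since otherwise $U$ itself could be removed.

*(The energy.)* Put $h=\theta/8$. Constrain $x_v$ to $[0,1]$ for $v\in U$ and to $\{0\}$ elsewhere. On this set let

$$F(x)=\sum_{\substack{\{v,w\}\text{ an edge}\\v,w\in U}}(x_v-x_w)^2+(4D+2)\sum_{v\in U}x_v(1-x_v)-h\sum_{v\in U}x_v.$$

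With the same constraints on $y$, the function $\Psi(x,y)=F(x)+F(y)$ is a local energy with $L=12D+4$. We claim that, for feasible $x$,

$$F(x)\ge h\|x\|^2\qquad\text{whenever }\|x\|^2\le m/4.\tag{14}$$

Let $S=\{v:x_v>1/2\}$, so that $|S|\le m$, and put $r_v=|x_v-\mathbf 1_S(v)|$. Then $x_v(1-x_v)\ge r_v/2$. An edge from $S$ to $U\setminus S$ contributes at least $1-2r_v-2r_w$, and there are at least $2h|S|$ such edges. Therefore

$$F(x)\ge2h|S|+\sum_vr_v-h\Big(|S|+\sum_vr_v\Big)\ge h\Big(|S|+\sum_vr_v\Big)\ge h\|x\|^2,$$

which proves (14).

Thus $a=(0,0)$ is a local minimizer. The point $b=(\mathbf 1_U,\mathbf 1_U)$ is a global minimizer, and the segment from $a$ to $b$ has

$$W_x=W_y=h|U|\ge\theta^2n/16.$$

Traverse this segment in time $c$. As in the proof of Theorem 5, Lemma 8 gives a bounded path with slack proportional to $n$ in both blocks, once $c$ is small and $\eta$ is large. Fix such parameters with $\eta\ge2L$ and $C<\eta-L/2$. All these choices depend only on $\theta$ and $D$, and not on $m$.

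*(Every run is trapped.)* Consider the first block of a run from $a$ with allowance $K$. Since $0$ is critical, monotonicity of the normal cone gives

$$(\eta-L)\|x^t\|\le\eta\|x^{t-1}\|+e_x^t.\tag{15}$$

Hence $\|x^1\|\le K$ and $\|x^2\|\le3K$. The blocks are independent, so (9) and Proposition 4 apply to this block alone. They give

$$F(x^t)+\tfrac C2\|\Delta_x^t\|^2\le K_2:=(5+8C)K^2\qquad(t\ge2).\tag{16}$$

Put $K_3=2\sqrt{K_2/h}+2\sqrt{2K_2/C}$, which is at least $3K$, and choose $m\ge4K_3^2+K$.

Suppose that $t\ge3$ and $\|x^{t-1}\|\le K_3$. By (14) and (16),

$$h\|x^{t-1}\|^2+\tfrac C2\|\Delta_x^{t-1}\|^2\le K_2.$$

Then (15) and (2) give $\|x^t\|\le2\|x^{t-1}\|+2\|\Delta_x^{t-1}\|\le K_3$. By induction, $\|x^t\|\le K_3$ for all $t$.

At most $K_3^2$ entries of $x^t$ can therefore equal one. The run differs from $b$ on at least $|U|-K_3^2>K$ pixels at all times. ∎
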